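# Two Slabs Suffice: A Short Proof of Global Convergence for AGGLIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Mukhoty and Kar showed that AGGLIO, a graduated form of gradient descent, recovers a generalized linear model at a linear rate even though the training objective is non-convex. Their proof controls the empirical Hessian uniformly over directions, models, radii and temperatures. This paper replaces that analysis by a count: a wide slab contains noticeably more Gaussian sample points than a narrow one, however the two are oriented. The count takes one net and one binomial tail bound, and it involves neither the activation nor the temperature. The resulting guarantee has explicit constants, needs $O(d)$ rather than $O(d\log d)$ samples, and holds for every temperature schedule.

## 1 Introduction

Consider recovering a model $w_*\in\mathbb R^d$ from covariates $x_1,\dots,x_n$ and labels $y_i=\phi(x_i^\top w_*)$, where $\phi$ is a known activation such as the sigmoid. The squared loss for this problem is non-convex. AGGLIO [2] takes gradient steps on a version of the loss in which $\phi$ is flattened by a temperature $\tau$, and it raises $\tau$ along the way.

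The main theorem of [2, Section 5.1] has two clauses. The first gives linear convergence in terms of the local strong convexity and smoothness constants of the flattened losses. The second concerns the sigmoid with $n=\Omega(d\log d)$ Gaussian covariates and $\|w_*\|\le R$. With probability $1-e^{-\Omega(n)}$, the squared error after $T$ steps has shrunk by a factor $e^{-\zeta T}$, where, up to universal constants,
$$\zeta=\frac{e^{-R}}{1+R}.$$
Most of the work lies in a six-step analysis of the Hessian [2, Appendix A].

**Key Idea.** When $\phi$ is increasing, every data point contributes a nonnegative amount to the inner product of the gradient with $w-w_*$. It is therefore enough to find a constant fraction of points that contribute substantially. A point does so if $|x_i^\top w|$ is small, so that the activation is not saturated, and $|x_i^\top(w-w_*)|$ is not too small, so that the error is visible. These are the points inside one slab and outside another. If the first slab is the wider one, there are many of them.

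**Contributions.** This paper proves both clauses without using any result of [2]. The proof needs no concentration of Hessians, no activation-specific Gaussian integrals, no sub-exponential tail bounds, and no nets over models, radii or temperatures. Sigmoid, softplus and leaky softplus are handled by one argument, in which the temperature need not be matched to the current error. Section 5 compares the statement proved here with the one printed in [2].

## 2 Related Works

**Landscape Analysis.** Before [2], Mei, Bai and Montanari [5] proved linear convergence of gradient descent on the ungraduated loss with $n\gtrsim d\log d$ samples. They transfer properties of the population loss to the sample through uniform convergence of both the gradient and the Hessian. The present proof needs neither.

**Monotone Activations.** That monotonicity makes each point's contribution nonnegative is well known [3, 4, 5, 13]. Writing the gradient as a positive semidefinite matrix times the error, as in Lemma 2, is taken from Oymak [8] and Oymak and Soltanolkotabi [9]. Their results for these models assume that $\phi'$ is bounded away from zero, which excludes the sigmoid. Frei, Cao and Gu [3] bound $\phi'$ below over the whole range of $x_i^\top w$. For the sigmoid and covariates of norm $\sqrt d$, that bound is exponentially small in $\sqrt d$.

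The closest argument is that of Yehudai and Shamir [13]. They restrict the population gradient to a favorable region of a two-dimensional marginal and integrate there. Young [14, Lemma 1] makes a related restriction using a union bound, also at the population level. The addition here is a finite-sample version, uniform in $w$, that only compares two one-dimensional probabilities.

**Counting Arguments.** Bounding a nonnegative sum below by counting its large terms is Mendelson's small-ball method [6]. Passing from a net to the sphere by leaving a margin and discarding a few points is in the spirit of Plan and Vershynin [10]. The averaged-Hessian proof of the first clause is the classical analysis of gradient descent; see Polyak [11].

## 3 Problem Setting

Norms are Euclidean for vectors and spectral for matrices, and $X$ is the matrix with rows $x_i^\top$. The activation $\phi$ is invertible and continuously differentiable, and $\sigma(s)=1/(1+e^{-s})$. The first two definitions come from [2].

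**Definition 1 (Graduated Objective).** For $\tau\in(0,1]$ let $\phi_\tau(s)=\phi(\tau s)/\tau$, except that $\phi_\tau(s)=\sigma(\tau s)$ for the sigmoid. The transformed label $\phi_\tau(\phi^{-1}(y_i))$ equals $\phi_\tau(x_i^\top w_*)$, and the objective at temperature $\tau$ is
$$\mathcal L_\tau(w)=\frac1n\sum_{i=1}^n\big(\phi_\tau(x_i^\top w)-\phi_\tau(x_i^\top w_*)\big)^2 .$$

**Definition 2 (ELSC/ELSS Constants).** Numbers $0<\lambda\le\Lambda$ are extendable local strong convexity and smoothness constants for $\mathcal L_\tau$ at radius $r>0$ if, for all $v,v'$ within distance $r$ of $w_*$,
$$\tfrac\lambda2\|v'-v\|^2\le \mathcal L_\tau(v')-\mathcal L_\tau(v)-\langle\nabla\mathcal L_\tau(v),v'-v\rangle\le\tfrac\Lambda2\|v'-v\|^2 .$$

The next definition is the only property of Gaussian data that will be used.

**Definition 3 (Spread Sample).** The covariates are *$\varepsilon$-spread* if $\|X\|\le2\sqrt n$ and, for all $p,q\in\mathbb R^d$, at least $\varepsilon n$ indices $i$ satisfy
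$$|x_i^\top p|\le8\varepsilon\|p\|\qquad\text{and}\qquad|x_i^\top q|\ge\varepsilon\|q\|.$$

**Lemma 1 (Two Slabs).** *Let $0<\varepsilon\le\frac18$ and $n\ge\frac{24d}{\varepsilon}\ln\frac3{\varepsilon^2}$. Then i.i.d. covariates $x_i\sim\mathcal N(0,I_d)$ are $\varepsilon$-spread with probability at least $1-2e^{-\varepsilon n/12}$.*

Its two-step proof is in Appendix A.

## 4 AGGLIO: Method Description and One-step Analysis

Given $w_0$, a temperature $\tau_0\in(0,1]$, step lengths $\eta_t>0$ and increments $\beta_t>1$, AGGLIO iterates
$$w_{t+1}=w_t-\eta_t\nabla\mathcal L_{\tau_t}(w_t),\qquad \tau_{t+1}=\min\{\beta_t\tau_t,1\}.$$
The following deterministic lemma bounds the progress of one step on a spread sample, at any temperature.

**Lemma 2 (One-step Contraction).** *Suppose the covariates are $\varepsilon$-spread and $0\le\phi_\tau'\le M$. Let $w\in\mathbb R^d$, $u=w-w_*$ and $m\ge\|w_*\|+\|u\|$. Put*
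$$\gamma=\min_{|s|\le9\varepsilon m}\phi_\tau'(s),\qquad \mu=2\varepsilon^3\gamma^2 .$$
*Then for $0<\eta\le1/(8M^2)$,*
$$\|u-\eta\nabla\mathcal L_\tau(w)\|^2\le(1-\eta\mu)\|u\|^2 .$$

*Proof.* Let $a_i=x_i^\top w$ and $b_i=x_i^\top w_*$. By the mean value theorem, $\phi_\tau(a_i)-\phi_\tau(b_i)=\phi_\tau'(\xi_i)\,x_i^\top u$ for some $\xi_i$. Hence
$$\nabla\mathcal L_\tau(w)=Au,\qquad A=\frac2n\sum_{i=1}^n\phi_\tau'(a_i)\phi_\tau'(\xi_i)\,x_ix_i^\top. \tag{1}$$
Since $\|X\|^2\le4n$, we have $0\preceq A\preceq8M^2I$. The eigenvalues of $I-\eta A$ thus lie in $[0,1]$, so
$$\|(I-\eta A)u\|^2\le u^\top(I-\eta A)u=\|u\|^2-\eta\,u^\top Au .$$
It remains to bound below the sum of nonnegative terms
$$u^\top Au=\frac2n\sum_{i=1}^n\phi_\tau'(a_i)\,|\phi_\tau(a_i)-\phi_\tau(b_i)|\,|a_i-b_i| .$$
Let $h=\varepsilon\|u\|\le\varepsilon m$. Definition 3 with $p=w$ and $q=u$ gives at least $\varepsilon n$ indices with $|a_i|\le8\varepsilon m$ and $|a_i-b_i|\ge h$. For such an index, the segment of length $h$ from $a_i$ towards $b_i$ lies in $[-9\varepsilon m,9\varepsilon m]$. Therefore $\phi_\tau'(a_i)\ge\gamma$ and, by monotonicity, $|\phi_\tau(a_i)-\phi_\tau(b_i)|\ge\gamma h$. Keeping only these terms gives $u^\top Au\ge2\varepsilon\gamma^2h^2=\mu\|u\|^2$. ∎

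Table 1 lists the constants for the three activations analyzed in [2]. The leaky softplus is $\phi(s)=\ln(1+e^s)-\ln(1+e^{-ks})$ with $k\in[0,1]$, and $k=0$ gives the softplus up to an irrelevant additive constant. The entries follow from $\frac14e^{-|s|}\le\sigma'(s)\le\frac14$ and $\frac12e^{-|s|}\le\sigma(s)\le1$.

**Table 1.** Constants in Lemma 2.

| Activation | $\phi_\tau'(s)$ | $M$ | Lower bound on $\mu$ |
|---|---|---|---|
| sigmoid | $\tau\sigma'(\tau s)$ | $\tau/4$ | $\frac18\varepsilon^3\tau^2e^{-18\varepsilon\tau m}$ |
| (leaky) softplus | $\sigma(\tau s)+k\sigma(-k\tau s)$ | $1+k$ | $\frac12\varepsilon^3e^{-18\varepsilon\tau m}$ |

## 5 Theoretical Guarantees

**Theorem 3.** *Run AGGLIO for $T$ steps and write $u_t=w_t-w_*$.*

**(a) Any activation and covariates.** *Let $\lambda_t,\Lambda_t$ be ELSC/ELSS constants for $\mathcal L_{\tau_t}$ at radius $r_t$, and let $\eta_t\le1/\Lambda_t$. Provided $\|u_t\|\le r_t$ for all $t<T$,*
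$$\|u_T\|^2\le\prod_{t=0}^{T-1}e^{-2\eta_t\lambda_t}\cdot\|u_0\|^2 .$$
*The proviso holds automatically if $\|u_0\|\le r_0$, $r_{t+1}\ge r_t/\beta_t$ and $\beta_t\le e^{\eta_t\lambda_t}$.*

**(b) Gaussian covariates.** *Let $x_i\sim\mathcal N(0,I_d)$ be i.i.d., $n\ge12000\,d$ and $c=108^{-3}$. With probability at least $1-2e^{-n/648}$, the following holds for all $R>0$, all $w_*,w_0$ with $\|w_*\|\le R$ and $\|u_0\|\le2R$, and all temperature schedules. For the sigmoid, any step lengths $\eta_t\le2/\tau_t^2$ give*
$$\|u_T\|^2\le\exp\Big(-c\sum_{t=0}^{T-1}\eta_t\tau_t^2e^{-\tau_tR}\Big)\|u_0\|^2. \tag{2}$$
*In particular, $\eta_t=\frac1{\tau_t^2(1+R)}$ gives*
$$\|u_T\|^2\le e^{-c\zeta T}\|u_0\|^2,\qquad\zeta=\frac{e^{-R}}{1+R}.$$
*For the (leaky) softplus and $\eta_t\le\frac1{8(1+k)^2}$, the bound (2) holds with the factor $\tau_t^2$ replaced by $4$.*

*Proof.* (a) Suppose $\|u_t\|\le r_t$, and first let $\phi$ be $C^2$. Definition 2 gives $\lambda_tI\preceq\nabla^2\mathcal L_{\tau_t}\preceq\Lambda_tI$ on the ball of radius $r_t$ about $w_*$. So the map $G(w)=w-\eta_t\nabla\mathcal L_{\tau_t}(w)$ has Jacobian of norm at most $1-\eta_t\lambda_t$ there, and is $(1-\eta_t\lambda_t)$-Lipschitz on the ball. If $\phi$ is only $C^1$, the same follows by mollifying $\mathcal L_{\tau_t}$, which preserves Definition 2 on slightly smaller balls, and passing to the limit. Since $G(w_*)=w_*$ and $G(w_t)=w_{t+1}$,
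$$\|u_{t+1}\|\le e^{-\eta_t\lambda_t}\|u_t\| .$$
Multiplying over $t$ proves the bound. Under the additional conditions, the same inequality gives $\|u_{t+1}\|\le r_t/\beta_t\le r_{t+1}$, so the proviso follows by induction.

(b) Take $\varepsilon=1/54$. Lemma 1 applies because $24\cdot54\cdot\ln(3\cdot54^2)<12000$, so the sample is $\varepsilon$-spread with the stated probability. By Lemma 2 the error never increases, so $m=3R$ is admissible at every step. Then $18\varepsilon m=R$, and Table 1 gives $\mu\ge c\tau_t^2e^{-\tau_tR}$ for the sigmoid and $\mu\ge4ce^{-\tau_tR}$ for the (leaky) softplus. Multiply the bounds of Lemma 2 over $t$ and use $1-z\le e^{-z}$. ∎

**Comparison with the First Clause.** At $\eta_t=1/\Lambda_t$, the step length used in the proof in [2], part (a) allows the same increments $\beta_t\le e^{\lambda_t/\Lambda_t}$ and doubles the exponent. The doubling is what makes the distance itself, rather than its square, shrink by the factor $\beta_t$. The printed statement also allows arbitrarily short steps with no change in the rate, which cannot hold as $\eta_t\to0$. Theorem 3 covers those steps with the necessary dependence on $\eta_t$, and its product has one factor per step.

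**Comparison with the Second Clause.** Part (b) includes every initialization, step length and increment allowed in [2] for the sigmoid. It assumes no ELSC/ELSS property.

The factor $c$ has not been optimized. It takes the place of the universal constants that [2] omits from its Table 1, and some such factor is necessary. To see this, take $R=1$ and $\eta_t=1/(2\tau_t^2)$. By (F1) in Appendix A, $\|X\|^2\le1.2n$ with probability $1-e^{-\Omega(n)}$. On that event (1) gives $0\preceq\eta_tA\preceq0.075I$. Every step then has $\|u_{t+1}\|^2\ge0.85\|u_t\|^2$, whereas $e^{-\zeta}<0.84$.

**Polynomial Dependence on $R$.** For $R\ge1$, run the proof of (b) with $\varepsilon=1/(54R)$. This requires $n\ge1296\,dR\ln(8748R^2)$ and fails with probability at most $2e^{-n/(648R)}$. Now $18\varepsilon m=1$, so the sigmoid has $\mu\ge c\tau_t^2/(eR^3)$, and $\eta_t=2/\tau_t^2$ gives
$$\|u_T\|^2\le\exp\Big(-\frac{2cT}{eR^3}\Big)\|u_0\|^2 .$$
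For large $R$ this exponent exceeds $\zeta T$ itself.

## 6 Conclusion and Future Work

With noiseless labels and Gaussian covariates, the linear convergence of AGGLIO follows from monotonicity of the activation and a count of points in slabs. The iterates need not stay in a region of convexity. The Hessian estimates of [2] are bypassed rather than reproved, and its extensions to noisy labels and stochastic updates are not treated here. Under noise, individual points can contribute negatively, and it would be interesting to see how much of the counting argument survives.

## Appendix A: Proof of Lemma 1

Three textbook facts are used.

- **(F1)** An $n\times d$ standard Gaussian matrix satisfies $\|X\|\le\sqrt n+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$, for $s>0$ [1, Theorem II.13].
- **(F2)** For $0<\delta\le1$, the unit sphere of $\mathbb R^d$ contains a $\delta$-net with at most $(3/\delta)^d$ points [12, Corollary 4.2.13].
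- **(F3)** A binomial variable with mean $\nu$ is at most $\frac23\nu$ with probability at most $e^{-\nu/18}$ [7, Theorem 4.5].

**Step 1: Counting on a net.** Fix an $\varepsilon^2$-net as in (F2), and let $p_0,q_0$ be two of its points. A standard normal $g$ satisfies $0.68s\le\mathbb P(|g|\le s)\le0.8s$ for $s\in[0,1]$, by concavity in $s$ and the bound on its density. Whatever the angle between $p_0$ and $q_0$,
$$\mathbb P\big(|x_i^\top p_0|\le7\varepsilon,\ |x_i^\top q_0|>2\varepsilon\big)\ \ge\ \mathbb P(|g|\le7\varepsilon)-\mathbb P(|g|\le2\varepsilon)\ \ge\ 3\varepsilon .$$
By (F3) and a union bound, every pair of net points has at least $2\varepsilon n$ such indices, except with probability at most
$$(3/\varepsilon^2)^{2d}e^{-\varepsilon n/6}\le e^{-\varepsilon n/12}.$$
Since $n\ge4d$, (F1) with $s=\sqrt n/2$ gives $\|X\|\le2\sqrt n$, except with probability at most $e^{-n/8}\le e^{-\varepsilon n/12}$. Assume both events hold.

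**Step 2: Rounding to the net.** It suffices to treat unit vectors $p,q$, because each condition in Definition 3 is homogeneous and is vacuous for the zero vector. Let $p_0,q_0$ be the nearest net points. Since $\|X(p-p_0)\|^2\le4n\varepsilon^4$, at most $4n\varepsilon^2\le\varepsilon n/2$ indices have $|x_i^\top(p-p_0)|>\varepsilon$. The same holds for $q-q_0$. Remove both sets from the indices found in Step 1. At least $\varepsilon n$ indices remain, and each satisfies $|x_i^\top p|\le8\varepsilon$ and $|x_i^\top q|\ge\varepsilon$. ∎
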